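\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wn}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The number of minimal transport networks selected by the material budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vascular network is built from a limited amount of material. If it minimizes dissipation under prescribed inflows, this budget sets the size of the vessels but not their layout. Chang and Roper extended the theory to prescribed pressures by minimizing a complementary dissipation. Here we determine how many layouts their problem can require as the budget varies. We consider Poiseuille flow on finite graphs with arbitrary positive edge lengths and at least one prescribed nonzero inflow. With $k$ distinct pressures, $m$ flow vertices and $n\ge k+m$ vertices, the worst case lies between $k^m$ and $k^m+117^m n^{O(\log 2m)}$. For $k,m\ge2$ its logarithm has order $m\log k+\log m\log n$. Over all problems on $n$ vertices the worst case is $(1+o(1))\max_k k^{n-k}$, which is superexponential. In our examples with $k^m$ layouts, whose lengths are finely tuned, a material penalty selects at most $m(k-1)+1$ layouts once the connections that make it unbounded are forbidden. Thus the equivalence of constraint and penalty, known for dissipation, fails for complementary dissipation by a superexponential factor.
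\end{abstract}

\section{Introduction}\label{sec:intro}

Animals, plants and fungi distribute fluid through networks of vessels, and each vessel has to be built and maintained. Murray \cite{murray} modeled this cost by adding a multiple of the vessel volume to the viscous dissipation. Later authors fixed the total material $K$ instead, and found that the optimal networks have no loops \cite{bohn,durand}. In these models the inflows are prescribed. Multiplying all conductances by a constant then leaves the flows unchanged, so one layout is optimal for every $K$.

Chang and Roper \cite{CR} allowed pressures to be prescribed as well. They proposed minimizing the complementary dissipation, which is the dissipation minus twice the work done at the pressure vertices, and they proved that its minimizers obey Murray's law and have no loops. For ordinary dissipation with at least one prescribed inflow, they proved that the budget still acts only as a scale factor and that constraint and penalty are equivalent. They also noticed, for another target function on a graph with two edges, that the optimum can depend qualitatively on $K$, and pointed out that this dependence had not been studied.

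A small example shows what can happen for complementary dissipation. Take two reservoirs with pressures $0$ and $1$, and two sinks with demands $1$ and $8$. Each sink can be joined to the low reservoir by a vessel of length $1$. The vessels to the high reservoir have lengths $1+\delta$ and $1+2\delta$ respectively, where $\delta>0$ is small. Suppose that each sink uses one reservoir, and let $W\in\{0,1,8,9\}$ be the flow drawn from the high one. After optimizing the radii (Proposition~\ref{prop:reduce}), the complementary dissipation is
\[
\frac{(5+\delta W)^3}{K^2}-2W .
\]
This is strictly convex in $W$, and as $K$ grows the best of the four layouts passes through $W=0,1,8,9$ in turn. The small sink moves to the high reservoir, moves back when the large sink needs the material, and then moves again. The network counts in binary. With a material penalty the corresponding expression is $\lambda(5+\delta W)-2W$, where $\lambda$ depends on the penalty coefficient. This is linear in $W$, so it selects $W=0$ or $W=9$ except at one value of $\lambda$.

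In this paper we show that such a counter can be built in any base and with any number of digits. Our main result is that it is asymptotically the worst case over all graphs of a given size. The upper bound is the harder part. If the reservoirs are disconnected from one another, the work takes at most $k^m$ values. If two reservoirs are joined, the work varies continuously and this count is lost. We show that the flow between the two reservoirs can then compensate for most changes elsewhere in the network. The rest of the network therefore behaves almost as it would under a penalty, which leaves far fewer possibilities.

Earlier studies of transitions in optimal networks vary the exponent of the material cost or the strength of fluctuations \cite{bohn,param}. Sensitivity to unequal outlet pressures was found for dyadic trees in \cite{dubois}. With prescribed inflows and a concave penalty, every spanning tree supports a \emph{local} minimizer (see \cite{alkhaled} and its references), whereas we count global minimizers. We know of no earlier bounds on the number of layouts selected by the budget.

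The closest quantitative results concern linear parametric optimization, surveyed in \cite{survey}. Parametric minimum cost flow can require exponentially many solutions \cite{zadeh,ruhe}, and parametric shortest paths require $n^{\Theta(\log n)}$ in the worst case \cite{gusfield,carstensen,MS,GR}. We borrow Gusfield's halving argument and Carstensen's construction from this literature, and the splitting of terminal sets from \cite{DW,EMV}. Our counter uses two ideas from multiobjective optimization: exponentially many efficient solutions can lie on one line \cite{hansen}, and a power of an objective can make such solutions accessible to weighted sums \cite{li}. Here the power is supplied by Poiseuille's law.

\section{Notation}\label{sec:notation}

A \emph{problem} consists of a finite connected simple graph $G=(V,E)$ with edge lengths $\ell_e>0$, and two disjoint nonempty sets $\Pn,\F\subset V$. Each \emph{pressure vertex} $a\in\Pn$ has a prescribed pressure $p_a$. Each \emph{flow vertex} $v\in\F$ has a prescribed inflow $q_v\ne0$, and is a \emph{sink} with demand $-q_v$ if $q_v<0$. The other vertices are \emph{junctions}. We write $q(U)=\sum_{v\in U}q_v$.

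A flow is an antisymmetric function $Q_{uv}$ on the edges. Its divergence is $\dv Q(u)=\sum_vQ_{uv}$, and $\supp Q$ is the set of edges on which it is nonzero. For $U\subseteq\F$, a \emph{$U$-flow} has divergence $q_v$ at each $v\in U$ and divergence zero outside $U\cup\Pn$. The $\F$-flows are called \emph{admissible}. Put
\[
M(Q)=\sum_e\ell_e|Q_e|^{2/3},\qquad W(Q)=\sum_{a\in\Pn}p_a\dv Q(a).
\]
The work $W$ is linear. We use two elementary properties of $M$.
\begin{itemize}
\item[(S)] $M(Q+Q')\le M(Q)+M(Q')$, with equality exactly when the supports are disjoint.
\item[(C)] If $Z\ne0$ and $\supp Z\subseteq\supp Q$, then $t\mapsto M(Q+tZ)$ is strictly concave near $0$, so it has no minimum there.
\end{itemize}
By (C), a flow that minimizes $M$ for a given divergence has no loop in its support.

A \emph{network} is a choice of conductances $\kappa_e\ge0$, and its \emph{topology} is the set of edges with $\kappa_e>0$. It is \emph{physical} if every connected component, including isolated vertices, contains a pressure vertex or has zero total inflow. It then has a unique Kirchhoff flow. This is the admissible flow of the form $Q_{uv}=\kappa_{uv}(p_u-p_v)$, where $p$ extends the prescribed pressures.

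Logarithms are natural unless a base is shown. Implied constants in the counting bounds are absolute.

\section{Results}\label{sec:results}

\begin{definition}[\cite{CR}]
The complementary dissipation of a physical network with Kirchhoff flow $Q$ is
\[
f(\kappa)=\sum_{\kappa_e>0}\frac{Q_e^2}{\kappa_e}-2W(Q).
\]
A physical network is \emph{optimal at budget $K>0$} if it globally minimizes $f$ under the material constraint
\begin{equation}\label{eq:material}
\sum_e\ell_e^{3/2}\kappa_e^{1/2}=K .
\end{equation}
\end{definition}

To keep ties from inflating the count, we count topologies as \cite{GR} counts shortest paths.

\begin{definition}
A family of edge sets \emph{covers} a problem if, for every $K>0$, it contains the topology of some network that is optimal at budget $K$. Let $N(k,m,n)$ be the least number such that every problem with at most $k$ distinct prescribed pressures, at most $m$ flow vertices and at most $n$ vertices is covered by a family of that size. Let $N(n)=N(n,n,n)$.
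\end{definition}

We first eliminate the conductances. This step is standard for prescribed inflows \cite{bohn}, and for mixed boundary conditions it is implicit in \cite{CR}.

\begin{proposition}\label{prop:reduce}
The function
\[
\Phi_K(Q)=\frac{M(Q)^3}{K^2}-2W(Q)
\]
attains its minimum over admissible flows. Taking the Kirchhoff flow is a bijection from the networks that are optimal at budget $K$ to the minimizers of $\Phi_K$. The topology of an optimal network is the support of its flow.
\end{proposition}

If all prescribed pressures agree, then $W$ is constant on admissible flows and one topology covers the problem. Our first theorem describes the opposite extreme. Suppose that $G$ is bipartite with parts $\Pn$ and $\F$. An \emph{assignment} is a set of edges that contains exactly one edge at each flow vertex.

\begin{theorem}\label{thm:counter}
Let $G$ be connected and bipartite with parts $\Pn$ and $\F$. Suppose that all $m$ flow vertices are sinks, and that the neighbors of each sink have distinct pressures. For all demands outside a finite union of hyperplanes, and every $\varepsilon\in(0,1)$, there are $K_0>0$ and a nonempty open set of length vectors in $(1-\varepsilon,1+\varepsilon)^E$ for which the following holds. Every assignment is the topology of the unique optimal network throughout some open interval of budgets contained in $(K_0,(1+\varepsilon)K_0)$.
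\end{theorem}

The complete bipartite graph with $k$ reservoirs and $m$ sinks thus requires $k^m$ topologies. Even a path requires $2^m$, if $m$ sinks are placed between reservoirs with pressures $0,1,0,1,\dots$.

Now consider the penalized problem, which is to minimize
\begin{equation}\label{eq:penalty}
f(\kappa)+\alpha\sum_e\ell_e^{3/2}\kappa_e^{1/2},\qquad \alpha>0 .
\end{equation}
Chang and Roper observed that a vessel joining two different pressures makes this unbounded below. One might hope to recover the equivalence of constraint and penalty by forbidding such connections. Assignments contain none, and their flows are invariant under rescaling of the conductances, which is the property that gives the equivalence for dissipation in \cite{CR}. Nevertheless the equivalence fails.

\begin{proposition}\label{prop:penalty}
In the setting of Theorem~\ref{thm:counter}, minimize \eqref{eq:penalty} over the physical networks with no path between two pressure vertices. For all lengths outside a finite union of hyperplanes, at most $|E|-m+1$ topologies occur among the minimizers as $\alpha$ ranges over $(0,\infty)$.
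\end{proposition}

Our main theorem holds for arbitrary graphs and inflows of either sign. Its second term does not depend on the number of pressures.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $k,m\ge1$ and $n\ge2$,
\[
N(k,m,n)\le k^m+117^m\,n^{C\log 2m}.
\]
\end{theorem}

\begin{corollary}\label{cor:exact}
For $n\ge2$,
\[
\max_{1\le k<n}k^{n-k}\;\le\;N(n)\;\le\;\max_{1\le k<n}k^{n-k}+2^{O(n)} .
\]
In particular, as $n\to\infty$,
\[
N(n)=(1+o(1))\max_{1\le k<n}k^{n-k}=\left(\frac{(1+o(1))\,n}{e\log n}\right)^{n}.
\]
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:counter} to complete bipartite graphs. A problem with exactly $k$ pressure values has at most $n-k$ flow vertices, so Theorem~\ref{thm:upper} gives the upper bound. The function $(n-k)\log k$ is largest when $k(1+\log k)=n$. Its value there, and at the nearest integers, is $n(\log n-\log\log n-1+o(1))$. Hence the term $2^{O(n)}$ is negligible.
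\end{proof}

The factor $n^{C\log 2m}$ is also necessary, up to the value of $C$, even with two reservoirs and identical sinks.

\begin{theorem}\label{thm:junction}
Let $r\ge1$ and $w\ge2$ be integers, and let $m=(3^r+1)/2$. There is a problem with two pressure vertices, $m$ sinks of unit demand and at most $4m(rw)^2$ vertices that cannot be covered by fewer than $w^r$ topologies. Its lengths can be taken arbitrarily close to $1$.
\end{theorem}

\begin{corollary}\label{cor:order}
Uniformly for $k\ge2$, $m\ge2$ and $n\ge k+m$,
\[
\log N(k,m,n)=\Theta(m\log k+\log m\log n).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound, and Theorem~\ref{thm:counter} gives $\log N\ge m\log k$. If $n<256m^6$, then $\log m\log n=O(m)$ and we are done. Otherwise apply Theorem~\ref{thm:junction} with $r=\lfloor\log_3(2m-1)\rfloor\le m$ and $w=\lceil n^{1/4}\rceil$. The resulting problem has at most $m$ sinks and at most $16m^3\sqrt n\le n$ vertices, and $\log w^r=\Omega(\log m\log n)$.
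\end{proof}

\section{Proof of Proposition \ref{prop:reduce}}

\begin{proof}
For an admissible flow $Q$ let $f(\kappa,Q)=\sum_eQ_e^2/\kappa_e-2W(Q)$. A term with $\kappa_e=0$ is read as $0$ if $Q_e=0$ and as $+\infty$ otherwise. If $\kappa$ is not physical, then $f(\kappa,Q)=\infty$ for every admissible $Q$.

Suppose that $\kappa$ is physical with Kirchhoff flow $Q^*$, and that $f(\kappa,Q)<\infty$. Put $Z=Q-Q^*$. Then $\sum_eQ_e^*Z_e/\kappa_e=\sum_up_u\dv Z(u)=W(Z)$, so
\[
f(\kappa,Q)-f(\kappa,Q^*)=\sum_eZ_e^2/\kappa_e .
\]
Thus $Q^*$ is the unique minimizer of $f(\kappa,\cdot)$. This is the Thomson principle of \cite{CR}.

Now fix an admissible $Q$. It is nonzero because $\F\ne\emptyset$. If $\kappa$ satisfies \eqref{eq:material} and $f(\kappa,Q)<\infty$, H\"older's inequality gives
\[
M(Q)=\sum_e\Big(\frac{Q_e^2}{\kappa_e}\Big)^{1/3}\big(\ell_e^{3/2}\kappa_e^{1/2}\big)^{2/3}\le\Big(\sum_e\frac{Q_e^2}{\kappa_e}\Big)^{1/3}K^{2/3}.
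\]
Hence $f(\kappa,Q)\ge\Phi_K(Q)$, with equality exactly when $\kappa_e=(K/M(Q))^2|Q_e|^{4/3}/\ell_e$, which is Murray's law. The function $\Phi_K$ attains its minimum, since $M(Q)^3\ge(\min_e\ell_e)^3\max_eQ_e^2$ and $W$ is linear. Minimizing $f(\kappa,Q)$ in the two possible orders gives the bijection, and Murray's law identifies the topology.
\end{proof}

The last estimate also shows that the minimizers stay bounded when $K$ and the lengths vary in a compact set of positive values. Therefore, when these data converge to positive limits, the minimizers accumulate only at minimizers of the limiting problem.

\section{Proof of Theorem \ref{thm:counter}}

\begin{proof}
Write $s_v=-q_v$. Shifting the pressures changes $\Phi_K$ by a constant. Multiplying the pressures or the demands by a positive number amounts to rescaling $K$ and $\Phi_K$. We may therefore assume that $p_a\in[0,1]$ and $\sum_vs_v=1$.

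For an assignment $\sigma$, let $\sigma(v)$ be the reservoir joined to $v$, and let $Q^\sigma$ be the admissible flow with support $\sigma$. The works $W(Q^\sigma)=\sum_vp_{\sigma(v)}s_v$ are distinct linear forms in the demands. We choose the demands so that their values are distinct. Set
\[
\delta=\min\Big\{\frac\varepsilon2,\frac1{6m}\Big\},\qquad \ell_{av}=1+\delta p_as_v^{1/3},\qquad M_0=\sum_vs_v^{2/3}\in[1,m^{1/3}].
\]
Then all assignments lie on one line:
\begin{equation}\label{eq:line}
M(Q^\sigma)=M_0+\delta W(Q^\sigma)\le 2m^{1/3}.
\end{equation}
Fix $\sigma$ and let $K_\sigma=M(Q^\sigma)\sqrt{3\delta/2}$, so that $K_\sigma\le1$. Let $Q$ minimize $\Phi_{K_\sigma}$. We show that $Q=Q^\sigma$.

First we bound $Q$. With $\xi=M(Q)^{3/2}$ we have $W(Q)\le\sum_e|Q_e|\le\xi$. Hence
\[
\xi^2-2\xi\le K_\sigma^2\Phi_{K_\sigma}(Q)\le K_\sigma^2\Phi_{K_\sigma}(Q^\sigma)\le M(Q^\sigma)^3\le8m,
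\]
and so $\sum_e|Q_e|\le\xi\le4m$.

Next we compare $Q$ with the line \eqref{eq:line}. We have $M(Q)-M_0-\delta W(Q)=\sum_vD_v$, where
\[
D_v=\Big(\sum_a|Q_{av}|^{2/3}-s_v^{2/3}\Big)+\delta\sum_ap_a\big(s_v^{1/3}|Q_{av}|^{2/3}-Q_{av}\big).
\]
Let $\tau=\sum_a\max\{-Q_{av},0\}$ be the backflow at $v$. The positive flows $Q_{av}$ sum to $s_v+\tau$, so the first bracket is at least $(s_v+\tau)^{2/3}+\tau^{2/3}-s_v^{2/3}\ge\tau^{2/3}$. A term of the second sum is nonnegative if $Q_{av}\le s_v$, and is at least $-(Q_{av}-s_v)$ otherwise. These excesses total at most $\tau$. Thus $D_v\ge\tau^{2/3}-\delta\tau$. Since $\tau\le4m<\delta^{-3}$, this is positive whenever $\tau>0$. If $\tau=0$, the second sum is nonnegative, and the first bracket is positive unless $v$ uses a single edge. Therefore
\[
M(Q)\ge M_0+\delta W(Q),
\]
with equality only if $Q$ is the flow of an assignment.

It follows that $\Phi_{K_\sigma}(Q)\ge\psi(M(Q))$, with the same condition for equality, where
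\[
\psi(t)=\frac{t^3}{K_\sigma^2}-\frac{2(t-M_0)}{\delta}.
\]
By the choice of $K_\sigma$, the unique minimum of $\psi$ on $(0,\infty)$ is at $M(Q^\sigma)$, and its value is $\Phi_{K_\sigma}(Q^\sigma)$. So $Q$ is the flow of an assignment and $M(Q)=M(Q^\sigma)$. The works are distinct, so \eqref{eq:line} gives $Q=Q^\sigma$.

Finally we show that this conclusion survives small changes of the lengths and the budget. If it did not, there would be data tending to $(\ell,K_\sigma)$ with minimizers $Q^i\ne Q^\sigma$, and necessarily $Q^i\to Q^\sigma$. Let $\rho_i=\max_{e\notin\sigma}|Q^i_e|$. Conservation at the sinks shows that every entry of $Q^i-Q^\sigma$ is $O(\rho_i)$, so $\rho_i>0$. For the $i$th data,
\[
M(Q^i)-M(Q^\sigma)\ge\tfrac12\rho_i^{2/3}-O(\rho_i),\qquad W(Q^i)-W(Q^\sigma)=O(\rho_i),
\]
with constants depending on the problem. For large $i$ this makes $Q^i$ worse than $Q^\sigma$, a contradiction.

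There are finitely many assignments, so one neighborhood of $\ell$ serves for all of them. By \eqref{eq:line}, the budgets $K_\sigma$ differ by a factor of at most $1+\delta<1+\varepsilon$, so a suitable $K_0$ exists.
\end{proof}

\section{Proof of Proposition \ref{prop:penalty}}

\begin{proof}
The topologies of the permitted networks are exactly the assignments. By the proof of Proposition~\ref{prop:reduce}, the least value of \eqref{eq:penalty} on the topology $\sigma$ is
\[
\min_{K>0}\big(\Phi_K(Q^\sigma)+\alpha K\big)=\sum_v\Big(\lambda\,\ell_{\sigma(v)v}\,s_v^{2/3}-2p_{\sigma(v)}s_v\Big),\qquad\lambda=3(\alpha/2)^{2/3}.
\]
Each sink $v$ therefore chooses, independently of the others, the lowest of $\deg v$ affine functions of $\lambda$. Its choice changes at most $\deg v-1$ times. Two reservoirs $a,b$ tie at $v$ only when
\[
\frac1\lambda=\frac{\ell_{av}-\ell_{bv}}{2s_v^{1/3}(p_a-p_b)} .
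\]
For different pairs $(v,\{a,b\})$ the right sides are different linear forms in $\ell$. Outside finitely many hyperplanes, no two ties occur at the same $\lambda$. Each change then introduces one new assignment, and the total is at most $1+\sum_v(\deg v-1)=|E|-m+1$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

The bound is increasing in $k,m,n$, so we may let these be the actual numbers for the given problem. We split an optimal flow into a trunk, which joins two reservoirs, and a remainder. Lemma~\ref{lem:envelope} counts the trunks, and Lemmas~\ref{lem:tangent}--\ref{lem:remainder} count the remainders that can accompany a given trunk.

For $a,b\in V$, $S\subseteq\F$ and $x\in\R$, an \emph{$(a,b,S,x)$-flow} is a flow with divergence
\[
x\mathbf 1_a-(x+q(S))\mathbf 1_b+\sum_{v\in S}q_v\mathbf 1_v .
\]
Let $g_{a,b,S}(x)$ be the least value of $M$ on these flows. Each spanning tree $T$ of $G$ carries exactly one of them, which we call $Q^T(x)$. On an edge $e$ of the path $\Pi$ from $a$ to $b$ in $T$, its value is $x-c_e$. Here $c_e=-q(S_e)$, and $S_e$ is the part of $S$ on the same side of $e$ as $a$. On the other edges its value does not depend on $x$. Thus
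\begin{equation}\label{eq:gT}
g^T(x):=M(Q^T(x))=A+\sum_{e\in\Pi}\ell_e|x-c_e|^{2/3}
\end{equation}
for a constant $A\ge0$. By (C), $g_{a,b,S}=\min_Tg^T$.

We need a bound on how often two such functions cross. The proof is the usual one for Descartes' rule of signs.

\begin{lemma}\label{lem:zeros}
Let $h(x)=\beta_0+\sum_{i=1}^r\beta_i|x-c_i|^{2/3}$ with real coefficients. Then $\R$ can be cut into at most $(r+1)^2$ intervals on each of which $h\ge0$ or $h\le0$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_j$ be affine functions that are positive on an open interval, and let $\theta\in\R$. We claim that a linear combination of the $u_i^\theta$ either vanishes identically or has at most $j-1$ zeros there. This is clear for $j=1$. For $j>1$, divide by $u_1^\theta$ and differentiate. Since $u_i'u_1-u_iu_1'$ is constant, the result is $u_1^{-\theta-1}$ times a linear combination of $u_2^{\theta-1},\dots,u_j^{\theta-1}$. The claim follows by induction and Rolle's theorem. Apply it to the functions $1,|x-c_1|,\dots,|x-c_r|$ on each of the at most $r+1$ intervals determined by the $c_i$.
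\end{proof}

The next lemma adapts Gusfield's halving argument \cite{gusfield}. We halve the set of flow vertices, using the splitting of \cite{DW,EMV}.

\begin{lemma}\label{lem:envelope}
For all $a,b,S$, the line $\R$ can be cut into at most $81^{|S|}n^{O(\log 2m)}$ closed intervals on each of which $g_{a,b,S}=g^T$ for a single spanning tree $T$.
\end{lemma}

\begin{proof}
Let $L(s)$ be the largest number of intervals needed when $|S|\le s$. A spanning tree that contains a shortest path from $a$ to $b$ shows that $L(0)=1$. For $S\ne\emptyset$ we claim that
\begin{equation}\label{eq:split}
g_{a,b,S}(x)=\min\Big\{g_{a,c,S_1}(x)+g_{c,c,S_0}(0)+g_{c,b,S_2}\big(x+q(S_1\cup S_0)\big)\Big\},
\end{equation}
where the minimum is over $c\in V$ and partitions $S=S_1\sqcup S_0\sqcup S_2$ with $|S_1|,|S_2|\le|S|/2$.

The inequality $\le$ follows by adding three flows and using (S). For the reverse inequality, take a tree $T$ that is optimal at $x$, and attach each vertex of $S$ to the vertex of $\Pi$ nearest to it in $T$. Walk along $\Pi$ from $a$, and let $c$ be the first vertex at which the running count of attached vertices reaches $|S|/2$. Let $S_1$, $S_0$ and $S_2$ consist of the vertices attached before, at and after $c$. Splitting $T$ at $c$ splits $Q^T(x)$ into three flows with disjoint supports and the required divergences. This proves \eqref{eq:split}.

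Let $|S|\le s$ and $L'=L(\lfloor s/2\rfloor)$. The minimum in \eqref{eq:split} has at most $3^sn$ terms. Each term has at most $2L'$ pieces, and each piece is a constant plus at most $2n$ shifted powers. By Lemma~\ref{lem:zeros}, any two terms have a fixed order on each of at most $4L'(4n+1)^2$ intervals.

Overlay these subdivisions for all pairs of terms. On each resulting interval, a single sum $Q(x)$ of three tree flows attains $g_{a,b,S}(x)$. Since $Q(x)$ is affine in $x$, its support is the same for all but finitely many $x$, and this support has no loop by (C). Extending it to a spanning tree $T$ gives $Q(x)=Q^T(x)$ on the whole interval. Hence
\[
L(s)\le9^sn^{O(1)}L(\lfloor s/2\rfloor).
\]
The recursion has depth at most $1+\log_2m$, which gives the stated bound.
\end{proof}

For all $a,b\in\Pn$ with $p_a>p_b$ and all $S\subseteq\F$, fix the trees supplied by Lemma~\ref{lem:envelope}. We call each resulting quadruple $(a,b,S,T)$ a \emph{trunk}.

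A $U$-flow is \emph{separated} if its support is a forest with at most one pressure vertex in each component. There are finitely many separated flows. Each component of such a flow is a $U_0$-flow, and the sets $U_0$ are nonempty and partition $U$. The work of the component is $-p\,q(U_0)$ for some prescribed pressure $p$. This remains true if it has no pressure vertex, since then $q(U_0)=0$. Each of its edges carries $\pm q(U')$ for some $U'\subseteq U_0$.

A \emph{state} of the trunk $(a,b,S,T)$ is a triple $(K,x,R)$ such that
\begin{itemize}
\item $R$ is a separated $(\F\setminus S)$-flow, and $x\ne c_e$ for every $e\in\Pi$;
\item $Q^T(x)+R$ minimizes $\Phi_K$, and $M(Q^T(x)+R)=g^T(x)+M(R)$.
\end{itemize}
Let $\Wn$ be the set of numbers $-\sum_{v\in\F}p^{(v)}q_v$, where each $p^{(v)}$ is a prescribed pressure. Then $|\Wn|\le k^m$.

\begin{lemma}\label{lem:state}
If a minimizer $Q$ of $\Phi_K$ has $W(Q)\notin\Wn$, then some trunk has a state with budget $K$.
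\end{lemma}

\begin{proof}
We begin with the classical extreme point argument for concave flows with a side constraint; compare \cite{zangwill,KR}. By (C), $W$ is injective on the vector space of $\emptyset$-flows supported in $\supp Q$. A flow around a loop does no work, so $\supp Q$ is a forest. The space has dimension at most one, and a component with $j\ge1$ pressure vertices contributes $j-1$ to this dimension. Moreover $Q$ is not separated, because $W(Q)\notin\Wn$. So one component has exactly two pressure vertices $a,b$, and the others form a separated flow $R$. By injectivity we may assume that $p_a>p_b$.

The exceptional component is an $(a,b,S,x)$-flow for some $S$ and $x$. Choose a trunk with $g^T(x)=g_{a,b,S}(x)$. The flow $Q^T(x)+R$ has the same divergence as $Q$, and
\[
M(Q^T(x)+R)\le g^T(x)+M(R)\le M(Q).
\]
It is therefore a minimizer, and equality holds throughout. If $x=c_e$ for some $e\in\Pi$, then $W(Q^T(x))=-p_aq(S_e)-p_bq(S\setminus S_e)$. This would put $W(Q)$ in $\Wn$.
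\end{proof}

Now fix a trunk and write $g=g^T$. For a state, put $\bar M=g(x)+M(R)$ and $\mu=g'(x)$. The function $g$ is concave between its cusps $c_e$, but beyond a cusp it may rise above its tangent at $x$. The central estimate is that optimality confines this failure to a bounded number of scales.

\begin{lemma}\label{lem:tangent}
Every state has $\mu>0$. One can attach to each state a set $J$ of at most $2^{11}$ integers such that
\begin{equation}\label{eq:tangent}
g(x+y)<g(x)+\mu y
\end{equation}
whenever $0<\mu|y|\le\bar M/24$ and $\lceil\log_2(\mu|y|)\rceil\notin J$. For a fixed trunk, at most $n^{O(1)}$ different sets $J$ occur.
\end{lemma}

\begin{proof}
Compare the state with the admissible flows $Q^T(x+y)+R$. By (S), the function
\[
y\mapsto\frac{(g(x+y)+M(R))^3}{K^2}-2(p_a-p_b)y
\]
has a minimum at $y=0$, where it is smooth. The first derivative gives $\mu>0$, and the second gives $-\bar Mg''(x)\le2\mu^2$. With sums over $e\in\Pi$, define
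\[
X_e=x-c_e,\qquad H=\sum_e\ell_e|X_e|^{-4/3},\qquad\pi_e=\frac{\ell_e|X_e|^{-4/3}}{H},\qquad X=\sum_e\pi_eX_e .
\]
Then $\sum_e\pi_e=1$, $\mu=\frac23HX$ and $g''(x)=-\frac29H$. In particular $X>0$. Formula \eqref{eq:gT} and the second derivative inequality give
\begin{equation}\label{eq:moment}
H\sum_e\pi_eX_e^2\le\bar M\le4HX^2=6\mu X .
\end{equation}
Let $B=\{e:X_e\ge X/2\}$. Then $\sum_{e\in B}\pi_eX_e\ge X/2$, while $\sum_e\pi_eX_e^2\le4X^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mass}
\sum_{e\in B}\pi_e\ge\frac1{16}.
\end{equation}

Put $\eta(t)=|1+t|^{2/3}-1-\frac23t$ and $t_e=y/X_e$. For $y\ne0$,
\[
g(x+y)-g(x)-\mu y=Hy^2\sum_e\pi_e\frac{\eta(t_e)}{t_e^2}.
\]
We use three bounds on $\eta$:
\begin{itemize}
\item $\eta(t)\le-t^2/16$ for $|t|\le\frac12$, since there $\eta''\le-\frac29(\frac23)^{4/3}<-\frac18$;
\item $\eta(t)\le0$ for $|t|\le1$, by concavity;
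\item $\eta(t)\le2|t|$ for all $t$, since $|1+t|^{2/3}\le1+\frac23|t|$.
\end{itemize}
Call $y$ \emph{bad} if $0<|y|\le X/4$ and \eqref{eq:tangent} fails. In this range $|t_e|\le\frac12$ for $e\in B$. So the three bounds and \eqref{eq:mass} show that a bad $y$ satisfies
\begin{equation}\label{eq:bad}
\sum_{e:\,|X_e|<|y|}\pi_e\frac{|X_e|}{|y|}\ge2^{-9}.
\end{equation}
Let $J=\{\lceil\log_2(\mu|y|)\rceil:y\text{ is bad}\}$. By \eqref{eq:moment}, $\mu|y|\le\bar M/24$ implies $|y|\le X/4$, so \eqref{eq:tangent} holds under the stated conditions.

To bound the size of $J$, note that \eqref{eq:bad} gives, for each $j\in J$,
\[
\sum_{e:\,\mu|X_e|\le2^j}\pi_e\,\mu|X_e|\,2^{-j}\ge2^{-10}.
\]
Sum the left side over all integers $j$. Each edge contributes a geometric series of total at most $2\pi_e$, so the sum is at most $2$. Hence $|J|\le2^{11}$.

It remains to locate $J$. Write $u\approx v$ if $u/v$ and $v/u$ are both at most $n^{O(1)}$. Let $y$ be bad. By \eqref{eq:bad}, some edge $e$ has $|X_e|<|y|$ and $\pi_e|X_e|/|y|\ge2^{-9}/n$. Thus $\pi_e\approx1$ and $|X_e|\approx|y|$. By \eqref{eq:mass}, some $e'\in B$ has $\pi_{e'}\ge1/(16n)$. Then $X/2\le X_{e'}\le8\sqrt n\,X$ by \eqref{eq:moment}. Since $|X_e|<X/4\le X_{e'}/2$,
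\[
\gamma:=|c_e-c_{e'}|=|X_{e'}-X_e|\approx X_{e'}\approx X .
\]
From $\pi_e\approx\pi_{e'}\approx1$ we obtain $H\approx\ell_e|X_e|^{-4/3}\approx\ell_{e'}\gamma^{-4/3}$. Consequently
\[
\mu|y|\approx HX|X_e|\approx\ell_e^{3/4}\,\ell_{e'}^{1/4}\,|c_e-c_{e'}|^{2/3}.
\]
The right side depends only on the trunk and on the pair $e,e'$. So every $J$ lies in one set of $O(n^2\log n)$ integers determined by the trunk. That set has $n^{O(1)}$ subsets of size at most $2^{11}$.
\end{proof}

A \emph{part} of a state is the restriction of $R$ to a union of its components. The \emph{point} of a flow $Z$ is $(M(Z),W(Z))\in\R^2$. To each state we attach the number $\lambda=(p_a-p_b)/\mu$. The next lemma says that all parts of a state respond to this one price, as they would under a penalty, except at the excluded scales.

\begin{lemma}\label{lem:exchange}
Let the $U$-flow $R_1$ be a part of a state, let $R_1'$ be any $U$-flow, and put $z=M(R_1')-M(R_1)$. Suppose that either $z=0$, or $0<|z|\le\bar M/24$ and $\lceil\log_2|z|\rceil\notin J$. Then
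\[
W(R_1')-\lambda M(R_1')\le W(R_1)-\lambda M(R_1),
\]
with equality only if the two flows have the same point.
\end{lemma}

\begin{proof}
Let $y=-z/\mu$, and consider the admissible flow $Q'=Q^T(x+y)+(R-R_1)+R_1'$. By (S) and Lemma~\ref{lem:tangent},
\[
M(Q')\le g(x+y)+M(R)+z\le\bar M,
\]
and the last inequality is strict if $z\ne0$. Since the state minimizes $\Phi_K$, the work of $Q'$ cannot exceed that of the state, and it is strictly smaller if $z\ne0$. The difference of the works is $W(R_1')-W(R_1)-\lambda z$.
\end{proof}

\begin{lemma}\label{lem:remainder}
Fix a trunk and a set $J$. For $U\subseteq\F\setminus S$, let $Y(U)$ be the set of points of the $U$-flows that are parts of states with this $J$. Then $|Y(U)|\le36^{|U|}n^{O(\log2m)}$.
\end{lemma}

\begin{proof}
The set $Y(\emptyset)$ contains at most the origin, which receives a color of its own. For $U\ne\emptyset$, give a point of $Y(U)$ with first coordinate $t$ the color
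\[
\Big(\big\lfloor\log_{25/24}t\big\rfloor,\ \big(\lfloor t/2^{j-1}\rfloor\bmod3\big)_{j\in J}\Big).
\]
The number $t$ is a sum of fewer than $n$ terms $\ell_e|q(U')|^{2/3}$ with $U'\subseteq U$. It is therefore within a factor $n$ of one of at most $n^22^{|U|}$ fixed numbers. As $|J|$ is bounded, at most $2^{|U|}n^{O(1)}$ colors occur.

Take the point of a part $R_1$ of a state, and another point of $Y(U)$ with the same color. Let $z$ be the difference of their first coordinates. The first entry of the color gives $|z|\le M(R_1)/24\le\bar M/24$. For each $j\in J$, the other entries give $|z|<2^{j-1}$ or $|z|>2^j$. So Lemma~\ref{lem:exchange} applies, and yields the following property.
\begin{quote}
The point of a part is the unique maximizer of $W-\lambda M$ in its color class, where $\lambda$ is the number attached to the state.
\end{quote}

Now consider a part with $U\ne\emptyset$, and list its components in any order. Split the list at the component where the running count of vertices of $U$ first reaches $|U|/2$. This writes the part as $R_1+R_0+R_2$, where $R_i$ is a $U_i$-flow, $R_0$ is a single component, and $|U_1|,|U_2|\le|U|/2$. The point of the part is the sum of the three points. We count the possibilities.

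There are at most $3^{|U|}$ partitions of $U$. Given $U_0$, there are at most $k\le n$ values of $W(R_0)$. This value determines $M(R_0)$, because $R_0$ minimizes $M$ among the $U_0$-flows with the same work. Otherwise replacing it would lower $\Phi_K$.

There are at most $2^{|U|}n^{O(1)}$ choices for the colors of $R_1$ and $R_2$. Fix them. In each color class, the values of $\lambda$ for which a given point is the unique maximizer form an interval, and different points have disjoint intervals. The intervals of $R_1$ and $R_2$ intersect, because these are parts of the same state. Two families of disjoint intervals, of sizes $i$ and $i'$, have at most $i+i'$ intersecting pairs. So there are at most $|Y(U_1)|+|Y(U_2)|$ possible pairs of points.

With $Y_u=\max_{|U|\le u}|Y(U)|$, we have shown that $Y_0\le1$ and $Y_u\le6^un^{O(1)}Y_{\lfloor u/2\rfloor}$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
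We build a covering family in two steps. First, for each value in $\Wn$ that is the work of an admissible flow, choose an admissible flow that minimizes $M$ at that work, and include its support. These at most $k^m$ sets cover every budget at which some minimizer has its work in $\Wn$.

Second, for each trunk, each $J$ and each point of $Y(\F\setminus S)$, choose an $(\F\setminus S)$-flow $R^*$ with that point. Include the set $\supp Q^T(x)\cup\supp R^*$, which is the same for all $x$ different from the $c_e$.

By Lemma~\ref{lem:state}, every remaining budget belongs to a state $(K,x,R)$. Replace $R$ by the corresponding $R^*$. This preserves the work and, by (S), does not increase $M$. So $Q^T(x)+R^*$ is a minimizer and equality holds in (S). Its support is therefore the set that we included.

By Lemmas~\ref{lem:envelope}, \ref{lem:tangent} and \ref{lem:remainder}, the second step uses at most
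\[
n^{O(\log2m)}\sum_{S\subseteq\F}81^{|S|}\,36^{m-|S|}=117^mn^{O(\log2m)}
\]
sets.
\end{proof}

\section{Proof of Theorem \ref{thm:junction}}

We make the budget play the role of the parameter in a shortest path problem. The following lemma is a form of Carstensen's construction \cite{carstensen}, as developed in \cite{MS,GR}. We need its depth explicitly, so we give a proof in the Appendix.

\begin{lemma}\label{lem:layered}
There is a layered directed graph with a single first vertex $a$, a single last vertex $b$, $m=(3^r+1)/2$ layers of edges and at most $rw$ vertices per layer, with the following properties. Every vertex lies on a path from $a$ to $b$. There are affine edge weights $\omega_e(\lambda)$ and a set $\Lambda\subset[0,1)$ of size $w^r$ such that each $\lambda\in\Lambda$ has a unique shortest path $P(\lambda)$ from $a$ to $b$, and these paths are distinct.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:junction}]
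Subdivide every edge of this graph by a midpoint, and forget the directions. For each layer of edges, add a sink of unit demand and join it to all midpoints in that layer. Set $p_a=1$ and $p_b=0$. The resulting graph has at most $(m+1)rw+m(rw)^2+m\le4m(rw)^2$ vertices. Its admissible flows are the $(a,b,\F,x)$-flows, and their work is $x$.

The \emph{comb} of a directed path $P$ from $a$ to $b$ consists of the subdivided path and the $m$ edges joining its midpoints to the sinks. Suppose first that all lengths equal $1$. Then the flow on any comb has $M=g_0(x)$, where
\[
g_0(x)=m+\sum_{i=1}^m\varphi_i(x),\qquad\varphi_i(x)=|x-i+1|^{2/3}+|x-i|^{2/3}.
\]
We claim that there is $x_0>m$ such that every spanning tree $T$ containing no comb satisfies
\begin{equation}\label{eq:gap}
g^T(x)\ge g_0(x)+\tfrac12\qquad(x\ge x_0).
\end{equation}
By \eqref{eq:gT}, $g^T(x)=A+|\Pi|x^{2/3}+o(1)$, while $g_0(x)=m+2mx^{2/3}+o(1)$. Passing through a sink makes no progress from $a$ to $b$. Hence $|\Pi|\ge2m$, with equality only for a subdivided directed path. If $|\Pi|>2m$, then \eqref{eq:gap} holds for large $x$.

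If $|\Pi|=2m$, the flows off $\Pi$ are integers, and each sink has its own incident edge with nonzero flow. So $A\ge m+2^{2/3}-1>m+\frac12$, unless the only flows off $\Pi$ are $m$ unit flows, one at each sink. In that case conservation forces the midpoints feeding the sinks to lie on $\Pi$, and $T$ contains a comb. There are finitely many trees, so the claim follows.

Direct differentiation gives $(g_0^3)''\to16m^3$ as $x\to\infty$. Enlarge $x_0$ so that $g_0^3$ is strictly convex on $[x_0,\infty)$. For a large number $x^*$, define $K(x^*)$ by $K^2=\frac12(g_0^3)'(x^*)$. Then $g_0^3/K^2-2x$ has its unique minimum on $[x_0,\infty)$ at $x^*$, with value $-(1+o(1))x^*$. Flows with $x<x_0$ have $\Phi_K>-2x_0$. So, for large $x^*$, the minimizers at budget $K(x^*)$ are exactly the comb flows with $x=x^*$.

We now break the tie between the combs. Write $\omega_e(\lambda)=\alpha_e+\beta_e(1+\lambda)$, and take $Z$ large and $\varepsilon>0$ small. Give both halves of $e$ the length $1+\varepsilon\beta_e/(2Z^{2/3})$. Give the edge from its midpoint to the sink the length $1+\varepsilon\alpha_e$. The comb of $P=(e_1,\dots,e_m)$ then has $M=g_0(x)+\varepsilon\Gamma_P(x)$, where
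\[
\Gamma_P(x)=\sum_{i=1}^m\Big(\alpha_{e_i}+\beta_{e_i}\frac{\varphi_i(x)}{2Z^{2/3}}\Big).
\]
At $x_\lambda=Z(1+\lambda)^{3/2}$ this tends to $\sum_i\omega_{e_i}(\lambda)$ as $Z\to\infty$. Fix $Z$ so large that, for every $\lambda\in\Lambda$, the previous paragraph applies to $x^*=x_\lambda$, and $P(\lambda)$ uniquely minimizes $\Gamma_P$ on a neighborhood of $x_\lambda$.

As $\varepsilon\to0$, the work $x$ of any minimizer at budget $K(x_\lambda)$ tends to $x_\lambda$. Such a minimizer has the least $M$ for its value of $x$, and is a tree flow by (C). For small $\varepsilon$ it is a comb flow by \eqref{eq:gap}, and the choice of $Z$ makes it the comb of $P(\lambda)$. One $\varepsilon$ serves for all $\lambda\in\Lambda$. Every covering family therefore contains these $w^r$ combs.
\end{proof}

\section{Discussion}

Murray's law and the absence of loops survive the passage from prescribed inflows to mixed boundary conditions \cite{CR}. Independence of the budget does not, and we have measured the loss. One pressure value requires one topology. Two values can require exponentially many, and by Theorem~\ref{thm:upper} a bounded number of values never requires more than $2^{O(n)}$. With no restriction on the pressures, the worst case is asymptotic to $\max_kk^{n-k}$. Junctions, branching trees, sources and connections between reservoirs improve on the bipartite counter by at most a vanishing fraction.

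The two ways of charging for material describe different situations. A penalty sets a fixed price, so disconnected parts of a network make their choices independently. Under a constraint they compete for one supply, and a change in one part can reverse the choice made by another. When several pressures are prescribed, a model based on complementary dissipation needs a physical reason to prefer one formulation.

These are worst-case results. The lengths in Theorem~\ref{thm:counter} form an open set, but it may be very small, and we make no claim about typical vascular geometries. We count distinct topologies, which need not equal the number of transitions between them. Finally, we have not optimized the constant $117$. For fixed $k\ge118$ and $k+m\le n\le m^{O(1)}$, our bounds give $N(k,m,n)=(1+o(1))k^m$ as $m\to\infty$. We do not know whether this also holds for $2\le k\le117$.

\appendix
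\section{Layered graphs with many shortest paths}

Here we prove Lemma~\ref{lem:layered}, following the recursion of \cite{carstensen,MS,GR}. Let $\delta=1/(4w)$. Let $\Lambda$ consist of the numbers $\lambda=\sum_{h=1}^rt_h\delta^h$ with digits $t_h\in\{0,\dots,w-1\}$, and write $\lambda_j=\sum_{h\le j}t_h\delta^h$.

For $0\le j\le r$ and $B\ge1$ we construct a layered graph $H_j(B)$ with $(3^j-1)/2$ layers of edges. Its first layer is $\{0,\dots,B-1\}$, its last layer is $\{0,\dots,B+j(w-1)-1\}$, and no layer is larger than the last. Each edge has an affine weight $\omega_e(\lambda)$ and a constant label $\nu_e$. For each $\lambda\in\Lambda$ and each input $i$ we require the following.
\begin{enumerate}
\item There is a unique $\omega(\lambda)$-shortest path from $i$ to the last layer, and its weight does not depend on $i$.
\item This path determines $t_1,\dots,t_j$ and ends at $i+t_1+\dots+t_j$.
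\item Its labels sum to $i\lambda_j$.
\end{enumerate}
The graph $H_0(B)$ has one layer and no edges. To form $H_{j+1}(B)$, concatenate four blocks:
\begin{itemize}
\item a copy of $H_j(B)$;
\item its mirror image;
\item a layer of edges $i\to i+t$, for $0\le i<B$ and $0\le t<w$;
\item a copy of $H_j(B+w-1)$.
\end{itemize}

Let the \emph{main weight} be $\omega$ on the three copies and zero on the third block. By (1), a path from $i$ has least main weight exactly when it uses a shortest path in each copy. By (2), shortest paths from different inputs have different endpoints, so the mirror image must lead back to $i$. Thus exactly $w$ paths from $i$ have least main weight, one for each $t$, and this weight does not depend on $i$.

Let the \emph{secondary weight} be $-\nu$ on the first block, zero on the second, $\frac12\delta^{j+1}t^2-t\lambda$ on the edge $i\to i+t$, and $\nu$ on the fourth block. By (3), the path indexed by $t$ has secondary weight
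\[
-i\lambda_j+\tfrac12\delta^{j+1}t^2-t\lambda+(i+t)\lambda_j=\tfrac12\delta^{j+1}t^2-t(\lambda-\lambda_j).
\]
This does not depend on $i$. Its unique integer minimizer is $t=t_{j+1}$, because $(\lambda-\lambda_j)/\delta^{j+1}$ lies in $[t_{j+1},t_{j+1}+\frac14)$.

Take the new $\omega$ to be the secondary weight plus a large multiple of the main weight. There are finitely many paths and finitely many $\lambda\in\Lambda$, so (1) and (2) hold. Take the new label to be the old $\nu$ on the first block, $\delta^{j+1}it$ on the edge $i\to i+t$, and zero elsewhere. Then (3) holds.

By induction, every vertex lies on a path from the first layer to the last. Finally, let $a$ be the input of $H_r(1)$, and join its last layer to a new vertex $b$ by edges of weight zero. This graph has the properties stated in Lemma~\ref{lem:layered}. \qed

\end{document}
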